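# Lipschitz Receivers Turn Discrimination of Independent Attributes into Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents trained to pick a target from a set of candidates can succeed with messages that have no recognizable meaning. Ben Zion et al. proved that, for an unrestricted receiver, every protocol that uses its messages equally often is optimal. They left open whether restricting the receiver changes this. We show that it does.

Let inputs have $n$ i.i.d. attributes, let the channel rate be fixed below their entropy, and let one attribute move the receiver's logits by at most $\eta=o(1/\log n)$. Then every optimal discrimination protocol is asymptotically optimal for an explicit reconstruction game, and it spends almost all of its rate on individual attributes. In the global discrimination game this holds for every compact attribute space. With a fixed number of candidates it holds if the attributes are homogeneous (for example, uniform and categorical) or if $\eta=o(n^{-1/2})$. For fair bits, these protocols asymptotically minimize squared reconstruction error.

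The pressure toward meaning is of second order. For fair bits we determine the sharp order of suboptimality at which protocols with no explained variance appear. Finally, for Gaussian inputs in the global game, we prove that every optimal protocol is semantically consistent, in every dimension and for every finite Lipschitz constant.

## 1 Introduction

In emergent communication (EC), a sender describes an input with a discrete message and a receiver acts on it. Two objectives are common.

- **Reconstruction.** The receiver estimates the input from the message.
- **Discrimination.** The receiver identifies the input among distractors.

Ben Zion, Carmeli, Paradise and Belinkov [1] asked which objective forces messages to mean something. They call a protocol *semantically consistent* if its messages explain some of the input's variance. They showed that optimal reconstruction protocols have this property and that optimal discrimination protocols need not, and concluded that distance-based objectives have an inherent advantage.

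Their negative result uses a receiver that can test membership in an arbitrary set of inputs. In their last appendix they suggest that restricting the receiver might restore consistency. One simple restriction is that its scores cannot change abruptly with the candidate.

We solve this restricted game asymptotically for independent attributes. Suppose one attribute moves a score by at most $\eta=o(1/\log n)$. Then **optimal discrimination protocols solve a reconstruction problem**, although the loss contains no distance and the receiver produces no estimate (Theorem 5.2). The result covers the global game for all compact attribute spaces. It covers any fixed number of candidates when the attributes are homogeneous or $\eta=o(n^{-1/2})$.

The main obstacle is polysemy. Suppose a message means "close to $u$ or close to $-u$". A smooth receiver can interpret it, and to leading order it discriminates as well as an unambiguous message. Yet it explains no variance. No calculation of error exponents can exclude such protocols.

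We exclude them by a second-order argument. A distractor can match whichever sense of an ambiguous message fits it better. This costs the agents order $\min\{1,\eta\sqrt n\}$ in log-odds, whereas an extra bit that resolves the ambiguity is worth only order $\eta$. We turn this comparison into a proof for arbitrary senders and arbitrary Lipschitz receivers.

For fair bits we show that this scale is sharp, and that near-optimal inconsistent protocols return when $\eta\ge2\log n$ (Theorem 5.3). A separate argument treats Gaussian inputs in the global game without asymptotics (Theorem 6.1).

## 2 Background and related work

### 2.1 Meaning in Lewis games

Discrimination games go back to Lewis [2], and their neural versions include [3]. Trained agents can succeed without describing recognizable properties of their inputs [4]. The closest work is [1], whose Corollary 5.4 and Theorem 5.5 give the negative result above. Its Theorem 6.2 does restrict the receiver, on a twelve-point input space. That restriction permits output probabilities 0 and 1, and hence infinite score differences. We restrict the scores themselves.

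### 2.2 Restricted critics

The discrimination loss is a contrastive loss, and the receiver is its critic. The choice of function class is known to matter in contrastive learning [5, 6]. Parulekar et al. [7] prove cluster preservation under assumptions relating the function class to given clusters. Ozair et al. [8] introduced contrastive learning with a Lipschitz critic, and argued informally and experimentally that it yields more complete representations. We prove a statement of this kind for discrete codes, without labels or augmentations.

### 2.3 Transport and information

Our upper bounds start from Marton's sequential coupling [9]. Sharp exponents for concentration on product spaces were obtained in [10, 11]. Our first-order formula is a rate–distortion counterpart of these. The lower bound uses classical rate–distortion duality [12] and random coding with logarithmic redundancy, as in [13].

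Conditioning on a few coordinates to remove correlations is also a known technique [14]. Structure theorems such as [15] and the stability result of [16] describe measures as *mixtures* of simple ones. Here a mixture is exactly what must be excluded. Stability near a single translate is known for the Gaussian transport inequality [17]. Our main new step is a perturbation of Marton's coupling that rules out mixtures on a general product space.

## 3 Notation and task definitions

### 3.1 General notation

Let $(A,\rho)$ be a compact metric space of diameter at most 1, with a probability measure $P$ of full support. The input is $X=(X_1,\dots,X_n)\sim P^n$, and
$$\rho_n(x,y)=\sum_i\rho(x_i,y_i).$$
The attribute space is *homogeneous* if its $P$-preserving isometries act transitively. The main example is $q$ equally likely values with the discrete metric.

Logarithms are natural, $Q(u)=\int u\,dQ$, and $W$ is the 1-Wasserstein distance. The entropy $H(P)$ is infinite unless $P$ is purely atomic.

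Fix $0<R<H(P)$. A sender $S$ is a measurable map into $K$ messages, where $\log K=nR+O(1)$. Write $M=S(X)$. For inputs in Euclidean space, the *explained variance* is
$$\mathrm{EV}(S)=\mathbb E\big\|\mathbb E[X\mid M]-\mathbb EX\big\|^2 .$$
Semantic consistency in the sense of [1] means $\mathrm{EV}(S)>0$.

### 3.2 Task definitions

**Definition 1.** An *$\eta$-Lipschitz receiver* is a family of scores $f_m:A^n\to\mathbb R$, one for each message, with
$$|f_m(x)-f_m(y)|\le\eta\,\rho_n(x,y).$$
It chooses among candidates by softmax. Adding a constant to $f_m$ has no effect, so we normalize $P^n(e^{f_m})=1$.

With $d$ candidates and independent distractors $Y^1,\dots,Y^{d-1}\sim P^n$, the loss is
$$\ell_d=\mathbb E\log\Big(1+\sum_{j=1}^{d-1}e^{f_M(Y^j)-f_M(X)}\Big).$$
In the *global* game, denoted $d=\infty$, the receiver outputs the density $e^{f_M}$ relative to the prior and pays its negative logarithm at $X$.

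**Definition 2.** The *margin* $\Gamma_d$ of a sender–receiver pair is defined by
$$\ell_d=\log\big(1+(d-1)e^{-\Gamma_d}\big)\quad(d<\infty),\qquad \Gamma_\infty=\mathbb Ef_M(X).$$
Its supremum over all senders and $\eta$-Lipschitz receivers is $\Gamma_d^*$.

Maximizing the margin is the same as minimizing the loss. Limits are taken as $n\to\infty$, with $d\in\{2,3,\dots,\infty\}$ fixed and $\eta=\eta_n>0$.

## 4 Attribute-wise reconstruction: a strong form of semantic consistency

Let $\mathcal G$ be the set of 1-Lipschitz functions $g:A\to\mathbb R$ with $P(g)=0$. Consider the game in which the receiver outputs one estimate $g_i\in\mathcal G$ for each attribute and earns $\frac1n\sum_ig_i(X_i)$. For fair bits, this amounts to guessing each bit under Hamming loss.

By Kantorovich duality, the best reward available with sender $S$ is
$$\mathrm{Rec}(S)=\frac1n\sum_i\mathbb E\,W\big(\mathrm{law}(X_i\mid M),P\big).$$
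The rate–reward function of this game is
$$V(r)=\max\{\mathbb E\,G(X_1):\ G\in\mathcal G\text{ random},\ I(X_1;G)\le r\}.$$
Every sender satisfies $\mathrm{Rec}(S)\le V(R)+o(1)$, and $V(R)>0$.

**Definition 3.** A sequence of senders is *attribute-wise optimal* if $\mathrm{Rec}(S)\to V(R)$.

**Proposition 4.1** [proof in A.7]. *Attribute-wise optimal senders have the following properties.*

1. *They spend their rate on individual attributes, and their posteriors factorize:*
$$\sum_iI(X_i;M)=nR-o(n),\qquad \mathbb E\,\mathrm{KL}\Big(\mathrm{law}(X\mid M)\,\Big\|\,\bigotimes_i\mathrm{law}(X_i\mid M)\Big)=o(n).$$
2. *If $A$ has $q$ values and the discrete metric, and attributes are encoded one-hot, then*
$$\mathrm{EV}(S)\ge\big(4V(R)^2/q-o(1)\big)n.$$
3. *For fair bits in $\{-1,1\}$, their squared reconstruction error per attribute tends to $4D(1-D)$. Here $D<1/2$ solves $\log2-h(D)=R$, with $h$ the binary entropy. No sequence of senders has a smaller limit.*

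The first property says that, up to $o(n)$ nats, a message means a conjunction of soft statements about single attributes.

## 5 Does a smooth receiver force meaning?

### 5.1 First-order results

At leading order, a protocol must be informative about individual attributes once a small amount of context is revealed.

**Theorem 5.1** [proof in A.5]. *If $\eta\to0$, then*
$$\Gamma_d^*=(V(R)+o(1))\,\eta n.$$
*For every sequence of pairs with $\Gamma_d=(1-o(1))\Gamma_d^*$, there are sets $\mathcal I$ of $o(n)$ attributes such that*
$$\sum_{i\notin\mathcal I}I(X_i;M,X_{\mathcal I})=nR-o(n).$$

The context $X_{\mathcal I}$ allows for messages with several senses. Removing it requires finer accuracy.

### 5.2 Second-order results

Set
$$\varepsilon_n=\min\{1,\eta\sqrt n\}.$$

**Theorem 5.2** [proof in A.6]. *Suppose $\eta\log n\to0$ and at least one of the following holds:*

- *$d=\infty$;*
- *the attribute space is homogeneous;*
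- *$\eta\sqrt n\to0$.*

*Then every sequence of pairs with $\Gamma_d\ge\Gamma_d^*-o(\varepsilon_n)$ has attribute-wise optimal senders. In particular, this holds for optimal pairs.*

For uniform attribute–value inputs and any fixed number of candidates, optimal protocols therefore explain a constant fraction of the variance. For fair bits they are asymptotically optimal in the reconstruction game of [1] itself.

*Remark.* Our lower bound on $\Gamma_d^*$ uses only additive scores $f_m(x)=\sum_if_{m,i}(x_i)$. The theorem therefore applies to the optimum over any class of $\eta$-Lipschitz receivers that contains the additive ones. For finite $A$, an additive score is a scaled cosine between a padded one-hot input and a message vector. This covers the latent-similarity receivers of [1], given a free temperature, enough latent dimensions, and the Lipschitz bound on scores.

### 5.3 Sharpness

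**Theorem 5.3** [proof in A.8]. *Let the attributes be fair bits with the discrete metric.*

1. *If $\eta\log n\to0$, there are pairs with $\mathrm{EV}(S)=0$ and $\Gamma_d\ge\Gamma_d^*-O(\varepsilon_n)$.*
2. *If $\eta\ge2\log n$ and $K$ divides $2^{n-1}$, every sender with equally likely messages has a receiver with $\Gamma_d\ge\Gamma_d^*-o(1)$. Some of these senders have $\mathrm{EV}(S)=0$.*

Thus the tolerance in Theorem 5.2 has the right order, and the condition on $\eta$ is sharp up to logarithmic factors. In the first regime, giving up an $O(n^{-1/2})$ fraction of the margin can remove all explained variance. Nearly optimal task performance is therefore weak evidence of meaning, even when exact optimality forces it.

## 6 A result without asymptotics: Gaussian inputs

In this section $X\sim\mathcal N(0,\Sigma)$ on $\mathbb R^n$, with $\Sigma$ positive definite. Scores are $\lambda$-Lipschitz in Euclidean distance. Put $b_m=\mathbb E[X\mid M=m]$, and let $w_K$ be the supremum of $\mathbb E\|b_M\|$ over senders with $K$ messages.

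**Theorem 6.1** [proof in A.9]. *For every $n$, $\Sigma$, $K\ge2$ and $0<\lambda<\infty$, the global game has an optimal pair. Every optimal sender is semantically consistent and satisfies*
$$\sqrt{\mathrm{EV}(S)}\ \ge\ \mathbb E\|b_M\|\ \ge\ \tfrac12\big(w_K-\lambda\|\Sigma\|_{\rm op}\big).$$

Here no upper bound on $\lambda$ is needed for consistency. The proof shows that an inconsistent pair can be improved by shifting and contracting its input. Translations are used in a similar way to test the stability of Gaussian isoperimetric partitions [18].

## 7 Limitations

Section 5 assumes independent attributes, an additive metric and a fixed positive rate. Its proofs use compactness and give no convergence rates.

Theorem 5.2 does not cover the range between $\eta\asymp1/\log n$ and $\eta\asymp\log n$. For finite $d$ and non-homogeneous attributes it needs $\eta\sqrt n\to0$. Theorem 6.1 covers only the global game.

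All results concern optimal or nearly optimal agents, and say nothing about training dynamics. The loss is unchanged by renaming messages, so they also impose no spatial structure on the message space.

## 8 Conclusion

In the settings studied here, discrimination with a smooth receiver forces meaningful messages. For independent attributes it selects solutions of a reconstruction problem, with the receiver's Lipschitz bound supplying the distance that the loss lacks. The preference for unambiguous messages appears only at second order. This reconciles the guarantee with the existence of very successful protocols that explain no variance.

## References

[1] R. Ben Zion, B. Carmeli, O. Paradise, Y. Belinkov. Semantics and spatiality of emergent communication. NeurIPS, 2024.

[2] D. Lewis. *Convention*. 1969.

[3] A. Lazaridou, A. Peysakhovich, M. Baroni. Multi-agent cooperation and the emergence of (natural) language. ICLR, 2017.

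[4] D. Bouchacourt, M. Baroni. How agents see things. EMNLP, 2018.

[5] M. Tschannen et al. On mutual information maximization for representation learning. ICLR, 2020.

[6] N. Saunshi et al. Understanding contrastive learning requires incorporating inductive biases. ICML, 2022.

[7] A. Parulekar et al. InfoNCE loss provably learns cluster-preserving representations. arXiv:2302.07920.

[8] S. Ozair et al. Wasserstein dependency measure for representation learning. arXiv:1903.11780.

[9] K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory*, 1986.

[10] N. Alon, R. Boppana, J. Spencer. An asymptotic isoperimetric inequality. *GAFA*, 1998.

[11] L. Yu. Exact exponents for concentration and isoperimetry in product Polish spaces. arXiv:2205.07596.

[12] I. Csiszár. On an extremum problem of information theory. *Studia Sci. Math. Hungar.*, 1974.

[13] Z. Zhang, E.-H. Yang, V. Wei. The redundancy of source coding with a fidelity criterion I. *IEEE Trans. Inf. Theory*, 1997.

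[14] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.

[15] T. Austin. Multi-variate correlation and mixtures of product measures. arXiv:1809.10272.

[16] R. Eldan, J. Lehec, Y. Shenfeld. Stability of the logarithmic Sobolev inequality via the Föllmer process. *Ann. Inst. H. Poincaré Probab. Stat.*, 2020.

[17] D. Cordero-Erausquin. Transport inequalities for log-concave measures, quantitative forms, and applications. *Canad. J. Math.*, 2017.

[18] E. Milman, J. Neeman. The Gaussian double-bubble and multi-bubble conjectures. *Ann. of Math.*, 2022.

[19] C. Villani. *Optimal Transport: Old and New*. 2009.

## Appendix A: Proofs

### A.1 Conventions

Constants $c,C>0$ do not depend on $n$ or $\eta$. In A.2–A.6, $n$ is large and $\eta\to0$. We use Pinsker's inequality and the following standard facts.

- **Kantorovich duality.** $W(Q,\nu)=\max_{g\in\mathcal G}(Q-\nu)(g)$. Optimal couplings can be chosen measurably [19, Chapter 5], as can maximizers over $\mathcal G$.
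- **Gibbs identity.** For bounded $u$ and the probability measure $\nu^u\propto e^u\nu$,
$$Q(u)-\mathrm{KL}(Q\|\nu)=\log\nu(e^u)-\mathrm{KL}(Q\|\nu^u).$$
- **Bounded differences.** If each coordinate changes $u$ by at most $a$, then $P^n(e^{u-P^n(u)})\le e^{na^2/8}$.
- **Berry–Esseen.** A sum of independent variables bounded by 1, with variance $v$, has a distribution function within $C/\sqrt v$ of the matching Gaussian one.

The set $\mathcal G$ is convex and compact in the uniform norm. Since $P$ has full support, the $L^2(P)$ norm induces the same topology on it. In A.2 and A.6, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(P)$.

### A.2 The problem for one attribute

For $g\in\mathcal G$ and a probability measure $Q$ on $A$, define
$$\hat g=g-\tfrac1\eta\log P(e^{\eta g}),\qquad \nu_g=e^{\eta\hat g}P,\qquad T(Q)=\max_{g\in\mathcal G}Q(\hat g).$$
Then $|\hat g|\le1$ and $0\le g-\hat g\le\eta/8$. Also $T(Q)\ge0$ and $|T(Q)-W(Q,P)|\le\eta/8$.

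If $g$ attains $T(Q)$, first-order optimality gives $(Q-\nu_g)(g')\le(Q-\nu_g)(g)$ for all $g'\in\mathcal G$. Since $\mathrm{KL}(\nu_g\|P)=\eta\,\nu_g(\hat g)$, it follows that
$$T(Q)=W(Q,\nu_g)+\tfrac1\eta\mathrm{KL}(\nu_g\|P).\tag{1}$$

Define $V_\eta$ like $V$, with $\hat G$ in place of $G$, and put $v_\eta=V_\eta(R)$. The maxima are attained by compactness and lower semicontinuity of mutual information. Both functions are concave and nondecreasing, vanish at zero, and are at most 1. They differ by at most $\eta/8$.

**Lemma A.1.** *The function $V$ is strictly increasing on $[0,H(P))$. For small $\eta$ there are $\theta\in[c,C]$ and a probability measure $\pi$ on $\mathcal G$ with the following properties. Put*
$$Z(a)=\int e^{\theta\hat g(a)}\pi(dg),\qquad \pi_a(dg)=\frac{e^{\theta\hat g(a)}}{Z(a)}\,\pi(dg).$$
*Then*
$$P(\log Z)=\theta v_\eta-R,\qquad \int\mathrm{KL}(\pi_a\|\pi)\,P(da)=R,\qquad P(e^{\theta\hat g}/Z)\le1\ \ \text{for all }g\in\mathcal G.\tag{2}$$
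*In the homogeneous case, $Z$ can be taken constant.*

*Proof.* Every $g\in\mathcal G$ satisfies $g(a)\le P(\rho(a,\cdot))$, so $V\le\iint\rho\,dP\,dP$. This bound is approached as $r\to\infty$: take $G$ to be the centered negative distance to a fine finite quantization of $X_1$.

If the bound is attained, then almost surely $G(X_1)-G(y)=\rho(X_1,y)$ for all $y$. Thus $X_1$ is the unique maximizer of $G$, and $r\ge H(P)$. Concavity now gives strict monotonicity below $H(P)$.

It follows that a supergradient of $V_\eta$ at $R$ lies in $[c,1/R]$ for small $\eta$. Let $\theta$ be its reciprocal. Every random $G$ satisfies
$$\theta\,\mathbb E\hat G(X_1)-I(X_1;G)\le\theta v_\eta-R.$$
An optimizer for $V_\eta(R)$ therefore has information exactly $R$ and attains equality. Let $\pi$ be its law.

For any law $\pi'$ on $\mathcal G$, the Gibbs identity gives
$$P(\log Z_{\pi'})=\max_G\Big\{\theta\,\mathbb E\hat G(X_1)-\mathbb E\,\mathrm{KL}\big(\mathrm{law}(G\mid X_1)\,\|\,\pi'\big)\Big\}\le\theta v_\eta-R.$$
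The optimizer gives equality at $\pi'=\pi$, so its conditional law is $\pi_a$. This proves the first two claims in (2). The third follows by differentiating $P(\log Z_{\pi'})$ at $\pi$ in the direction of a point mass.

In the homogeneous case, first average the optimizer over the compact group of $P$-preserving isometries. Mutual information is convex in the channel, so it remains optimal. Then $Z$ is invariant, hence constant. ∎

Define the *deficit*
$$\mathcal D(Q)=\mathrm{KL}(Q\|P)+Q(\log Z)-\theta T(Q).$$
It is nonnegative by (2) and the Gibbs identity.

To prove a limit statement, it suffices to prove it along a subsequence of every subsequence. The functions $\log Z$ are uniformly bounded and uniformly Lipschitz. We may therefore assume that $\theta\to\theta_0>0$ and that $Z\to Z_0$ uniformly.

Let $\Psi(g)$ be the probability measure proportional to $e^{\theta_0g}P/Z_0$. The map $\Psi$ is continuous and injective on the compact set $\mathcal G$. Hence it and its inverse are uniformly continuous.

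Call a sequence of random measures $Q_n$ *extremal* if $\mathbb E\mathcal D(Q_n)\to0$.

**Lemma A.2.**

1. *If $Q_n$ is extremal and $W(Q_n,P)-Q_n(g_n)\to0$ in probability, with $g_n\in\mathcal G$, then $\mathbb EW(Q_n,\Psi(g_n))\to0$.*
2. *If $Q_n$ and $Q_n'$ are extremal and $\mathbb E[Q_n\mid Q_n']=Q_n'$, then $\mathbb EW(Q_n,Q_n')\to0$.*

*Proof.* The deficits converge uniformly to the nonnegative lower semicontinuous function
$$\mathcal D_0(Q)=\mathrm{KL}(Q\|P)+Q(\log Z_0)-\theta_0W(Q,P).$$
If $Q(g)=W(Q,P)$, then
$$\mathcal D_0(Q)=\mathrm{KL}(Q\|\Psi(g))-\log P(e^{\theta_0g}/Z_0).$$
Both terms are nonnegative by (2). So $\mathcal D_0(Q)=0$ forces
$$Q=\Psi(g),\qquad dQ/dP=e^{\theta_0g}/Z_0.\tag{3}$$

The nonnegative lower semicontinuous function $\mathcal D_0(Q)+W(Q,P)-Q(g)$ thus vanishes only when $Q=\Psi(g)$. By compactness, it is bounded away from zero on $\{W(Q,\Psi(g))\ge\epsilon\}$. This proves part 1.

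For part 2, let $(Q,Q')$ be any subsequential limit in distribution. Then $\mathcal D_0(Q)=\mathcal D_0(Q')=0$ almost surely. Testing against continuous functions shows that $\mathbb E[Q\mid Q']=Q'$.

By (3), the densities $q,q'$ are bounded above and below. Since $P(g)=0$ on $\mathcal G$, they satisfy
$$P(\log q)=-P(\log Z_0)=P(\log q').$$
But $q'(a)=\mathbb E[q(a)\mid Q']$ for $P$-almost every $a$. Strict concavity of the logarithm gives $q=q'$. ∎

### A.3 A lower bound on the optimal margin

Given normalized scores, let the sender choose the first message maximizing $f_m(X)$. Jensen's inequality gives, for every $d$,
$$\Gamma_d\ge-\log\mathbb E\,e^{-\max_mf_m(X)}.\tag{4}$$

**Lemma A.3.** *There is an additive $\eta$-Lipschitz receiver with*
$$\mathbb E\max_mf_m(X)\ge\eta nv_\eta-C\eta\log n,$$
$$-\log\mathbb Ee^{-\max_mf_m(X)}\ge\eta nv_\eta-C\eta\log n-\eta^2n/4.$$
*The last term can be omitted in the homogeneous case.*

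*Proof.* Draw all $g_{m,i}$ independently from $\pi$. Set $F_m(x)=\sum_i\hat g_{m,i}(x_i)$ and $f_m=\eta F_m$. These scores are normalized and $\eta$-Lipschitz. Put $F=\max_mF_m$.

Fix $x$ and define
$$\Lambda(\tau)=\sum_i\log\int e^{\tau\hat g(x_i)}\pi(dg),\qquad r(\tau)=\tau\Lambda'(\tau)-\Lambda(\tau)=\int_0^\tau t\Lambda''(t)\,dt.$$
Each summand of $\Lambda''(\tau)$ is a variance under a tilt of $\pi$. For $\tau\in[0,2\theta]$, these tilts have densities bounded above and below. The variances are therefore comparable, and $\Lambda''(\tau)\asymp r(\theta)$ uniformly.

Let
$$\Delta(x)=r(\theta)-nR=\sum_i\big(\mathrm{KL}(\pi_{x_i}\|\pi)-R\big).$$
Suppose $|\Delta(x)|\le c_0n$, with $c_0$ small. Then $\Lambda''\asymp n$ on $[0,2\theta]$, and there is $\tau\in[\theta/2,2\theta]$ with
$$r(\tau)=nR-3\log n,\qquad|\tau-\theta|\le C(|\Delta|+\log n)/n.$$

Under the tilt $\tau$, the sum $F_1(x)$ has mean $\Lambda'(\tau)$ and variance of order $n$. For a large constant $C_1$, Berry–Esseen gives the interval $[\Lambda'(\tau),\Lambda'(\tau)+C_1]$ tilted probability at least $c/\sqrt n$. Undoing the tilt,
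$$\Pr\big(F_1(x)\ge\Lambda'(\tau)\big)\ge cn^{-1/2}e^{-r(\tau)}\ge n^2/K.$$
Hence $\Pr(F(x)<\Lambda'(\tau))\le e^{-n^2}$.

Taylor's theorem gives
$$\theta\Lambda'(\tau)\ge\Lambda(\theta)+r(\tau)-Cn(\theta-\tau)^2.$$
Put $\xi(x)=\theta^{-1}\sum_i(\log Z(x_i)-P(\log Z))$. By (2), $\Lambda(\theta)+nR=\theta(nv_\eta+\xi(x))$. Therefore
$$\Lambda'(\tau)\ge nv_\eta+\xi(x)-C(\log n+\Delta^2/n).$$

By Fubini, fix the $g_{m,i}$ so that the set $\mathcal E$ of inputs with $|\Delta|\le c_0n$ and $F<\Lambda'(\tau)$ has probability at most $e^{-n^2}$. Put $\Xi=\Delta^2/n+n\mathbf 1_{\mathcal E}$. Since $F\ge-n$ and $nv_\eta+\xi\le3n$, enlarging $C$ gives, for every input,
$$F\ge nv_\eta+\xi-C(\log n+\Xi).$$

Both $\Delta(X)$ and $\xi(X)$ are centered sums of bounded independent variables. Thus $\mathbb Ee^{c\Xi}\le C$ and $\mathbb Ee^{-2\eta\xi}\le e^{\eta^2n/2}$.

Taking expectations proves the first bound. Jensen's inequality gives $\mathbb Ee^{2C\eta\Xi}\le e^{O(\eta)}$, so Cauchy–Schwarz proves the second. If $Z$ is constant, then $\xi=0$. ∎

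### A.4 From finitely many candidates to the global game

**Lemma A.4.** *Every pair satisfies $\Gamma_d\le\Gamma_\infty+\eta^2n/8$. If $\Gamma_d\ge c\eta n$, then also $\Gamma_d\le\Gamma_\infty+o(\varepsilon_n)$.*

*Proof.* Let $d<\infty$. Normalization and bounded differences give
$$-\eta^2n/8\le P^n(f_m)\le0,\qquad P^n(e^{2f_m})\le e^{\eta^2n/2},\qquad|f_m|\le\eta n.$$
Convexity of log-sum-exp yields
$$\ell_d\ge\log\big(1+(d-1)e^{-\Gamma_\infty-\eta^2n/8}\big).$$
This proves the first claim, and the second when $\eta\sqrt n\to0$.

Passing to a subsequence, it remains to treat $\eta\sqrt n$ bounded below. Then $\eta n\to\infty$ and $\Gamma_\infty\ge(c-o(1))\eta n$. Put
$$a=e^{-\Gamma_\infty}\sum_je^{f_M(Y^j)},\qquad u=f_M(X)-\Gamma_\infty.$$
By convexity in $u$,
$$\log(1+ae^{-u})\ge\log(1+a)-\frac{ua}{1+a}\ge a-ua-(1+|u|)a^2.$$
We have $\mathbb Eu=0$, $|u|\le2\eta n$ and $\mathbb E[a\mid X]=(d-1)e^{-\Gamma_\infty}$. Hence
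$$\ell_d\ge(d-1)e^{-\Gamma_\infty}\Big(1-(d-1)(1+2\eta n)e^{-\Gamma_\infty+\eta^2n/2}\Big).$$
The bracket tends to 1. Since $\ell_d\le(d-1)e^{-\Gamma_d}$, we get $\Gamma_d\le\Gamma_\infty+o(1)$. ∎

### A.5 Sequential coupling and the proof of Theorem 5.1

Fix a pair. Let $\sigma$ be an independent uniform permutation, and put
$$U_j=X_{\sigma(j)},\qquad B=(M,\sigma),\qquad Q_j=\mathrm{law}(U_j\mid B,U_{<j}).$$
Then $\mathbb EQ_j=P$ and $\sum_j\mathbb E\,\mathrm{KL}(Q_j\|P)=I(X;M)\le\log K$. By (2),
$$\sum_j\mathbb ET(Q_j)\le nv_\eta+C-\frac1\theta\sum_j\mathbb E\mathcal D(Q_j).\tag{5}$$

We construct a second input $Y$ sequentially, placing $Y_j$ at coordinate $\sigma(j)$. At step $j$, choose a measure $\nu_j$ depending on $(B,U_{<j},Y_{<j})$. Choose a coupling of $Q_j$ and $\nu_j$, and use it to draw $Y_j$ given $U_j$, with fresh randomness.

The variables $Y_{<j}$ are generated from $(B,U_{<j})$ and fresh randomness. So $U_j$ still has conditional law $Q_j$, and $Y_j$ has conditional law $\nu_j$.

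The Lipschitz bound controls $f_M(X)-f_M(Y)$. The Gibbs identity bounds $\mathbb Ef_M(Y)$ by $\mathbb E\,\mathrm{KL}(\mathrm{law}(Y\mid B)\|P^n)$. The chain rule therefore gives
$$\frac{\Gamma_\infty}\eta\le\sum_j\mathbb E\Big[\rho(U_j,Y_j)+\frac1\eta\mathrm{KL}\big(\mathbb E[\nu_j\mid B,Y_{<j}]\,\big\|\,P\big)\Big].\tag{6}$$

Let $g_j$ attain $T(Q_j)$. Take $\nu_j=\nu_{g_j}$ with optimal couplings. Convexity of KL, (1) and (5) give
$$\Gamma_\infty/\eta\le\sum_j\mathbb ET(Q_j)\le nv_\eta+C.\tag{7}$$
Define $\delta=1+(nv_\eta-\Gamma_\infty/\eta)_+$. Then (5) and (7) imply
$$\sum_j\mathbb E\mathcal D(Q_j)\le C\delta.\tag{8}$$

**Lemma A.5.** *Suppose $\delta=o(k_0)$ and $k_0=o(n)$. There is $0\le k<k_0$ with the following properties. For $j>k$, put $Q_j'=\mathrm{law}(U_j\mid B,U_{\le k})$.*

1. *Let $N\le n-k$ satisfy $\delta=o(N)$, and let $J$ be independent and uniform on $\{k+1,\dots,k+N\}$. Then $Q_J$ is extremal and $\mathbb EW(Q_J,Q_J')\to0$.*
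2. *For all $j>k$, $\mathbb EW(Q_j',P)=\mathbb EW(Q_{k+1},P)\ge V(R)-o(1)$.*

*Proof.* By (8), choose $k<k_0$ with $\mathbb E\mathcal D(Q_{k+1})\le C\delta/k_0$. Because $\sigma$ is uniform, each $Q_j'$ has the distribution of $Q_{k+1}$. So $Q_J'$ is extremal.

By (8), $Q_J$ is extremal too. Also $Q_J'=\mathbb E[Q_J\mid J,B,U_{\le k}]$. Lemma A.2(2) proves part 1.

Apply part 1 with $N=n-k$. Together with (7), it gives
$$\mathbb EW(Q_{k+1},P)\ge\frac1n\sum_j\mathbb ET(Q_j)-o(1)\ge v_\eta-\frac\delta n-o(1).$$
This proves part 2. ∎

*Proof of Theorem 5.1.* The formula for $\Gamma_d^*$ follows from (4), (7), and Lemmas A.3 and A.4.

For a first-order optimal pair, Lemma A.4 gives $\delta=o(n)$. Apply Lemma A.5 with $k_0=\lceil\sqrt{\delta n}\rceil$. Choosing a dual maximizer for $Q_{k+1}$ in the definition of $V$ shows that
$$\mathbb EW(Q_{k+1},P)\le V\big(\mathbb E\,\mathrm{KL}(Q_{k+1}\|P)\big).$$
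Strict monotonicity of $V$ gives $\mathbb E\,\mathrm{KL}(Q_{k+1}\|P)\ge R-o(1)$.

The left side is the average of $I(X_i;M,X_{\mathcal I})$ over sets $\mathcal I$ of size $k$ and indices $i\notin\mathcal I$. Some $\mathcal I$ therefore gives the required lower bound. For every $\mathcal I$, independence bounds the sum above by $I(X_{\mathcal I^c};M\mid X_{\mathcal I})\le\log K$. ∎

### A.6 Proof of Theorem 5.2

Put $s=\min\{\sqrt n,1/\eta\}$, so that $\varepsilon_n=\eta s$ and $\log n=o(s)$. Under each of the three hypotheses, Lemma A.3 gives
$$\Gamma_d^*\ge\eta nv_\eta-o(\eta s).$$
By Lemma A.4, the given pairs have $\delta=o(s)$.

Choose
$$\alpha=(\delta/s)^{1/3},\qquad k_0=\lceil\alpha^2s\rceil,\qquad N=\lfloor\alpha s^2\rfloor,\qquad\zeta=1/s.$$
Then $\alpha\to0$ and $\eta\le\zeta\to0$. Since $\delta\ge1$, we also have
$$\delta=o(k_0),\qquad k_0=o(\zeta N),\qquad N=o(n),\qquad N\zeta^2\to0.\tag{9}$$
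Take $k$ and $J$ from Lemma A.5. Call $\{k+1,\dots,k+N\}$ the *window*.

**Step 1: a perturbed coupling.** We construct $Y$ again, with two changes.

- For $j\le k$, draw $Y_j\sim P$ independently of everything else.
- For $j$ in the window, put
$$\bar g_j=\mathbb E[g_j\mid B,Y_{<j}],\qquad h_j=g_j-\bar g_j,\qquad\nu_j=\nu_{g_j}+\zeta h_jP,$$
and couple $Q_j$ optimally with $\nu_j$.

After the window, use $\nu_{g_j}$ and optimal couplings as before.

The definition is recursive, since the law of $(B,U,Y_{<j})$ is determined before step $j$. We have $\bar g_j\in\mathcal G$, $P(h_j)=0$ and $|h_j|\le2$. Thus, in the window, $\nu_j$ is a probability measure with density $1+O(\zeta)$.

The perturbation has conditional mean zero given $(B,Y_{<j})$. Consequently, the KL term in (6) still has expectation at most $\mathbb E\,\mathrm{KL}(\nu_{g_j}\|P)$.

The transport cost changes as follows. Choose $\tilde g_j\in\mathcal G$ attaining $W(Q_j,\nu_j)$. Then
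$$W(Q_j,\nu_j)=(Q_j-\nu_{g_j})(\tilde g_j)-\zeta\langle h_j,\tilde g_j\rangle\le W(Q_j,\nu_{g_j})-\zeta\langle h_j,\tilde g_j\rangle.$$
Both $g_j$ and $\tilde g_j$ maximize $g\mapsto Q_j(g)$ up to $O(\zeta)$. By Lemma A.2(1), both $\Psi(g_J)$ and $\Psi(\tilde g_J)$ are close to $Q_J$ in expectation. Hence $\mathbb E\|g_J-\tilde g_J\|\to0$.

Moreover, $\mathbb E\langle h_j,g_j\rangle=\mathbb E\|h_j\|^2$. Each of the first $k$ terms in (6) is at most 1, and $T\ge0$. Equations (1), (6) and (7) now yield
$$nv_\eta-\delta\le\frac{\Gamma_\infty}\eta\le nv_\eta+C+k-\zeta N\big(\mathbb E\|h_J\|^2-o(1)\big).$$
By (9), $\mathbb E\|g_J-\bar g_J\|^2\to0$. Thus $\Psi(\bar g_J)$ is close to $Q_J$. Lemma A.5(1) gives
$$\mathbb EW\big(Q_J',\Psi(\bar g_J)\big)\to0.\tag{10}$$

**Step 2: the second input knows almost nothing about the context.** Given $(B,U_{\le k})$, the first $k$ coordinates of $Y$ have law $P^k$. The chain rule and convexity of KL give
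$$\begin{aligned}
I(U_{\le k};Y_{\le k+N}\mid B)&\le\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Y_{\le k+N}\mid B,U_{\le k})\,\big\|\,P^{k+N}\big)\\
&\le\sum_{j=k+1}^{k+N}\mathbb E\,\mathrm{KL}(\nu_j\|P)\le CN\zeta^2\to0.
\end{aligned}$$

**Step 3: removing the context.** In (10), $Q_J'$ is a function of $(J,B,U_{\le k})$, while $\Psi(\bar g_J)$ is a function of $(J,B,Y_{\le k+N})$. By Step 2 and Pinsker's inequality, (10) remains true if $U_{\le k}$ and $Y_{\le k+N}$ are made conditionally independent given $B$.

Under that law, average over $U_{\le k}$ and use convexity of $W$. With $Q_j^0=\mathrm{law}(U_j\mid B)$, we obtain
$$\mathbb EW\big(Q_J^0,\Psi(\bar g_J)\big)\to0.$$
This expectation does not involve $U_{\le k}$, so it has the same value under the original law. Together with (10), it gives $\mathbb EW(Q_J^0,Q_J')\to0$.

Finally, $\sigma(J)$ is a uniform index independent of $X$. By Lemma A.5(2),
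$$\mathrm{Rec}(S)=\mathbb EW(Q_J^0,P)\ge\mathbb EW(Q_J',P)-o(1)\ge V(R)-o(1).$$
The reverse inequality holds for every sender, by (11) below. ∎

### A.7 Proof of Proposition 4.1

For any sender, duality, concavity and independence give
$$\mathrm{Rec}(S)\le V\Big(\frac1n\sum_iI(X_i;M)\Big),\qquad\sum_iI(X_i;M)\le I(X;M)\le\log K.\tag{11}$$
Strict monotonicity of $V$ proves the first claim of part 1. The expected divergence in the second claim equals $I(X;M)-\sum_iI(X_i;M)$, so it is $o(n)$.

For part 2, the discrete metric gives $W(Q,P)=\frac12\|Q-P\|_1$. Hence $\|Q-P\|_2^2\ge4W(Q,P)^2/q$. Summing over attributes and applying Jensen's inequality gives $\mathrm{EV}(S)\ge4n\,\mathrm{Rec}(S)^2/q$.

For part 3, a bit distribution with mean $b$ is at distance $|b|/2$ from $P$. Its divergence from $P$ is
$$\varphi(b)=\sum_{j\ge1}\frac{b^{2j}}{2j(2j-1)}.$$
This is increasing and convex in $b^2$, and $\varphi(1-2D)=R$.

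By Jensen's inequality, $V(R)=\frac12-D$, with the binary symmetric channel attaining equality. By the same inequality and (11), every sender has $\mathrm{EV}(S)/n\le(1-2D)^2+o(1)$. Conversely,
$$\mathrm{EV}(S)/n\ge4\,\mathrm{Rec}(S)^2\to(1-2D)^2.$$
The least squared error per attribute is $1-\mathrm{EV}(S)/n$, which proves the claim. ∎

### A.8 Proof of Theorem 5.3

*Part 1.* Take the scores from Lemma A.3 and set
$$f_m'(x)=\max\{f_m(x),f_m(-x)\}-c_m,$$
where $c_m$ restores normalization. These scores are even and $\eta$-Lipschitz. For $Y\sim P^n$,
$$e^{c_m}=1+\tfrac12\mathbb E\big|e^{f_m(Y)}-e^{f_m(-Y)}\big|\le\min\Big\{2,\ 1+\sqrt{e^{\eta^2n/2}-1}\Big\}.$$
So $c_m\le C\varepsilon_n$.

The sender that chooses the first maximizing message satisfies $S(x)=S(-x)$. Therefore $\mathrm{EV}(S)=0$. By (4) and the homogeneous case of Lemma A.3, its margin is at least $\eta nv_\eta-O(\varepsilon_n)$. By Lemma A.4 and (7), $\Gamma_d^*\le\eta nv_\eta+o(\varepsilon_n)$.

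*Part 2.* Use the unnormalized scores $f_m(y)=-\eta\,\rho_n(y,S^{-1}(m))$. They vanish on $S^{-1}(m)$, and
$$\sum_{y\notin S^{-1}(m)}e^{f_m(y)}\le|S^{-1}(m)|\big((1+e^{-\eta})^n-1\big)=O(1/n)\,|S^{-1}(m)|.$$
For $d=\infty$ the margin is $\log K-O(1/n)$, while every pair has $\Gamma_\infty\le I(X;M)\le\log K$.

For finite $d$, the least loss over all senders and unrestricted receivers is
$$\ell^0=\mathbb E\log\big(1+\mathrm{Binomial}(d-1,1/K)\big),$$
by [1, Lemma 5.3 and Corollary 5.4]. Our receiver has loss at most $\ell^0+O(1/(nK))$. Since $\ell^0\asymp1/K$, its margin is within $o(1)$ of the optimum.

Distributing the pairs $\{x,-x\}$ equally among the messages gives such a sender with $\mathrm{EV}(S)=0$. ∎

### A.9 Proof of Theorem 6.1

Let $\gamma=\mathcal N(0,\Sigma)$. For scores that need not be normalized, the margin is
$$\Gamma(S,f)=\mathbb E\big[f_M(X)-\log\gamma(e^{f_M})\big].$$
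Normalized $\lambda$-Lipschitz scores are uniformly bounded at the origin. Arzelà–Ascoli and dominated convergence give scores maximizing $\mathbb E\max_mf_m(X)$, and hence an optimal pair.

For any sender and $0<t\le\lambda$, consider the scores $t\langle b_m,x\rangle/\|b_m\|$, with the zero score when $b_m=0$. These show that $\Gamma^*\ge tw_K-t^2\|\Sigma\|_{\rm op}/2$. Since $w_K>0$,
$$\Gamma^*>0,\qquad\Gamma^*\ge\lambda w_K-\lambda^2\|\Sigma\|_{\rm op}/2.\tag{12}$$

Fix an optimal pair with normalized scores, and ignore messages of probability zero. Put $p_m=\Pr(M=m)$, $\mu_m=\mathrm{law}(X\mid M=m)$ and $\nu_m=e^{f_m}\gamma$. First-order optimality over the convex set of $\lambda$-Lipschitz functions gives
$$\Theta:=\sum_mp_m(\mu_m-\nu_m)(f_m)=\lambda\sum_mp_mW(\mu_m,\nu_m).$$
By (12), the sender is not almost surely constant. So $\nu_m$ gives positive mass to the complement of $S^{-1}(m)$, whereas $\mu_m$ does not. Hence $\Theta>0$.

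For small $t>0$, put $r=\sqrt{1-t^2}$. For each $z\in\mathbb R^n$, the pair
$$S^z(x)=S(rx+tz),\qquad f_m^z(x)=f_m(rx+tz)/r$$
is admissible. Let $\nu_m^r$ be the probability measure proportional to $e^{f_m/r}\gamma$, and define
$$v_m(z)=\mathbb E\,\frac{d\mu_m}{d\gamma}(rX+tz),\qquad u_m(z)=\mathbb E\,\frac{d\nu_m^r}{d\gamma}(rX+tz).$$
Both functions have $\gamma$-mean 1.

If $z\sim\gamma$ is independent of $X$, then $rX+tz\sim\gamma$. Averaging the margin over $z$ and using $\log u\le u-1$, we get
$$\Gamma^*\ge\Gamma(S,f/r)-\sum_mp_m\gamma(v_m\log u_m)\ge\Gamma(S,f/r)-\sum_mp_m\mathrm{Cov}_\gamma(v_m,u_m).\tag{13}$$

The two densities have bounded $L^2(\gamma)$ norms as $t\to0$. Passing to $v_m$ and $u_m$ multiplies their Hermite components of degree $j$ by $t^j$. Therefore
$$\mathrm{Cov}_\gamma(v_m,u_m)=t^2\Big\langle b_m,\ \Sigma^{-1}\!\int x\,d\nu_m^r\Big\rangle+O(t^4).$$
Gaussian integration by parts identifies the second vector as $\nu_m^r(\nabla f_m)/r$, whose norm is at most $\lambda/r$.

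Also $\Gamma(S,f/r)=\Gamma^*+t^2\Theta/2+O(t^4)$. Dividing (13) by $t^2$ and letting $t\to0$ yields
$$\mathbb E\|b_M\|\ge\frac{\Theta}{2\lambda}>0.$$
This proves semantic consistency.

Finally, the Gaussian logarithmic Sobolev inequality gives
$$\mathrm{KL}(\nu_m\|\gamma)\le\tfrac12\|\Sigma\|_{\rm op}\,\nu_m(\|\nabla f_m\|^2)\le\lambda^2\|\Sigma\|_{\rm op}/2.$$
Combining this with (12),
$$\Theta=\Gamma^*-\sum_mp_m\mathrm{KL}(\nu_m\|\gamma)\ge\lambda w_K-\lambda^2\|\Sigma\|_{\rm op}.$$
The stated bound follows, since $\mathrm{EV}(S)=\mathbb E\|b_M\|^2\ge(\mathbb E\|b_M\|)^2$. ∎
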